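# Imitation Learning by Keeping Some Mistakes of Demonstrators

Claude

*Autonomous unpublished manuscript*

## Abstract

ILEED (Beliaev et al., 2022) models each demonstrator as the optimal policy mixed with uniform noise at a state-dependent rate. It fits this model and then discards the noise. We ask how much of the noise a learner can afford to discard, and give the minimax answer for deterministic optimal policies. Discarding all of it can be as bad as acting at random, at any sample size, with only three states. Capping the fitted noise instead is rate-optimal. With a fixed number $S$ of states, horizon $H$, and $N$ episodes per demonstrator at a fixed mistake rate $\eta$, the optimal on-policy error is of order $\min\{N^{-1/(S-1)},H^{S-2}/N\}$. Once $N$ exceeds a polynomial threshold, the fraction of mistakes that can be removed is, up to universal constants,
$$\min\Big\{1,\ \frac{\log N}{S}+\sqrt{\frac{\log N}{\eta H}}\Big\}.$$
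We also show that complementary demonstrators can be worth no more than the best one, and that without a learnable model of expertise no learner is guaranteed to improve on random play.

## 1 Introduction

Demonstration datasets often come from people of uneven skill. Beliaev et al. (2022) proposed ILEED to learn a policy together with each demonstrator's expertise at each state. The expertise estimates are used during training, and only the noiseless policy is deployed. In their experiments this policy can outperform the best demonstrator.

Their theory assumes unlimited data from demonstrators who explore every state. With a finite dataset, a basic question remains: how much more expert than its demonstrators can the learner become?

*A demonstrator's mistakes determine which states appear in the data, so a learner that stops making them can leave the data behind.* Consider learning chess from amateur games. A learner that corrects every slip in the opening may reach positions that no amateur reached, and there it must guess. An occasional deliberate slip can cost less than all those guesses.

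We make this trade-off precise. Our contributions are:

- We modify ILEED to deploy a fitted demonstrator whose mistake probability is capped. This learner is minimax rate-optimal, while the unmodified one can be as bad as random play.
- We determine the minimax error for state-dependent expertise on a fixed state space. For constant expertise we determine the removable fraction of mistakes uniformly over state counts and horizons, with exact limits in two regimes.
- We show that estimating expertise is necessary even when the optimal action is known at all states but one. The learner needs it to decide where mistakes are safe.

## 2 Related Work

**Imitation Learning.** With a noiseless deterministic expert, behavioral cloning converges at rate $1/N$ (Rajaraman et al., 2020; Foster et al., 2024). With a noisy expert, offline learning can require exponentially many episodes in the horizon (Sekhari et al., 2023). The closest work is that of Sriraman et al. (2026). For corruption probability $\eta$, they show that matching the clean expert costs a factor of roughly $(1-\eta)^{-H}$ in sample size. Lee et al. (2026) settle the interactive version with known noise.

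For uniform noise, we determine what is achievable offline below that exponential threshold, and how the answer depends on the number of states and on state-dependent expertise.

**Staying Close to the Data.** Constraining a policy to resemble the behavior policy is standard in offline reinforcement learning (Fujimoto et al., 2019). DART adds noise to the demonstrator to improve coverage (Laskey et al., 2017), whereas we keep noise in the learner. E. Zhang et al. (2024) show that low-temperature sampling can outperform the demonstrators. Our lower bounds limit the worst-case gain of any such method.

**Perturbation of Markov Chains.** Multiplicative perturbation bounds for stationary and exit distributions are classical (O'Cinneide, 1993; Solan and Vieille, 2003), and changing one row at a time appears in Betz and Le Roux (2016). Li et al. (2021) and Z. Zhang et al. (2022) give finite-horizon comparisons with exponents of order $S$. Our rate requires the exact exponent, which we obtain by a renewal argument. One of our lower bounds uses a birth–death chain like the finite-memory test of Hellman and Cover (1970).

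## 3 Joint Estimation with Capped Mistakes

### 3.1 Problem Setup

**Dataset.** The environment has $S\ge3$ states, $A\ge2$ actions and horizon $H$. Its initial distribution and time-homogeneous transitions are unknown. Each of $m$ demonstrators provides $N$ independent episodes $(s_1,a_1,\dots,s_H,a_H)$, labeled by identity. No rewards are observed.

**Demonstrator Model.** The optimal policy $\pi^\star$ is deterministic and stationary. As in ILEED's discrete model, demonstrator $i$ follows $\pi^\star$ with probability $\rho_i(s)$ and otherwise acts uniformly. Its mistake probability is
$$\eta_i(s)=(1-\rho_i(s))(1-1/A).$$
We assume throughout that true and fitted mistake probabilities lie in $[0,1/4]$. ILEED sets $\rho_i(s)=\sigma(\langle f_\phi(s),\omega_i\rangle)$, which can represent every such profile in embedding dimension $m$, with $\eta_i(s)=0$ as a limit.

For a deterministic $\pi$ and a function $e$ on states, let $\pi^e$ play $\pi(s)$ with probability $1-e(s)$, and otherwise a uniformly chosen different action. Thus demonstrator $i$ is $(\pi^\star)^{\eta_i}$. We write $o(t)=t/(1-t)$ for odds.

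**Error.** The learner may output any randomized, history-dependent policy. We measure its own mistake rate,
$$\operatorname{err}(\pi)=\frac1H\,\mathbb E^{\pi}\sum_{h=1}^H\mathbf 1\{a_h\ne\pi^\star(s_h)\}.$$
The *minimax error* is the least expected error that a learner can guarantee over all environments and all $\pi^\star$.

This quantity also determines regret. Suppose that one mistake, followed by $\pi^\star$, costs at most $\mu$ in expected return (Ross et al., 2011). The performance difference lemma bounds the regret by $\mu H\operatorname{err}(\pi)$, with equality for the reward $\mu\mathbf 1\{a=\pi^\star(s)\}$. So the minimax regret under this assumption is exactly $\mu H$ times the minimax error.

### 3.2 Learning the Policy and Choosing Which Mistakes to Keep

Let $\mathcal M$ be a class of models $(\pi,e_1,\dots,e_m)$, with $\pi$ deterministic, that contains the truth. ILEED computes a maximum likelihood model $(\hat\pi,\hat\eta_1,\dots,\hat\eta_m)$ and deploys $\hat\pi$. This last step can fail.

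**Proposition 3.1.** *Fix $m,N,A$ and constant mistake probabilities $\eta_i\in(0,1/4]$. There are three-state instances, one for each $H$, on which maximum likelihood over all deterministic policies gives*
$$\mathbb E\operatorname{err}(\hat\pi)\ge1-1/A-o(1)\qquad\text{as }H\to\infty.$$
*This holds whether the $\eta_i$ are given or fitted.*

Uniformly random play has error $1-1/A$, while every demonstrator has error at most $1/4$. Appendix A gives the example.

We keep the fit and change what is deployed. For a demonstrator $i$ and a cap $x\in[0,1/4]$, the **capped learner** deploys
$$\hat\pi^{\min(\hat\eta_i,\,x)}.$$

**Remark 3.2.** The cap $x=0$ gives ILEED. The cap $x=1/4$ clones the fitted demonstrator.

Let $B=\{s:\hat\pi(s)\ne\pi^\star(s)\}$. Let $q_i(x)$ be the probability that an episode of the capped policy visits $B$, and put $q_i=q_i(1/4)$. A mistake requires either a deviation from $\hat\pi$ or a visit to $B$, so
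$$\operatorname{err}\big(\hat\pi^{\min(\hat\eta_i,x)}\big)\le x+q_i(x).\tag{1}$$

We first bound $q_i$. Say that $\mathcal M$ has *complexity* $\Lambda\ge1$ if there are at most $e^\Lambda$ tuples $(\bar\pi_1,\dots,\bar\pi_m)$ of nonnegative functions, with $\sum_a\bar\pi_i(a|s)\le1+1/(mNH)$, such that the demonstrator policies of each model lie pointwise below one tuple. A finite class has complexity $\max(1,\log|\mathcal M|)$. Rounding mistake probabilities to a grid of mesh $1/(mNH)$ shows that every class has complexity at most
$$S\log A+mS\log(2mNH).\tag{2}$$

**Lemma 3.3.** *We have $\mathbb E\sum_iq_i\le\varepsilon:=180\Lambda/N$.*

Next we bound how much capping amplifies $q_i$. Let $D_{1+\alpha}(x\|\eta)$ and $\mathrm{kl}(x\|\eta)$ denote the Rényi and Kullback–Leibler divergences between Bernoulli distributions.

**Lemma 3.4.** *Let $0<x\le1/4$ and $\kappa(s)=\max\{1,o(\hat\eta_i(s))/o(x)\}$. Then:*

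*(a) $q_i(x)\le q_i\prod_s\kappa(s)$.*

*(b) $q_i(x)\le6S\,q_i\max_{|E|=2}\prod_{s\notin E}\kappa(s)$, where $E$ ranges over pairs of states.*

*(c) If $\hat\eta_i\le\eta$ everywhere and $x\le\eta\le1/4$, then for every $\alpha>0$,*
$$q_i(x)\le\big(q_i\,e^{HD_{1+\alpha}(x\|\eta)}\big)^{\alpha/(1+\alpha)}.$$

**Summary.** The learner can pay for its added expertise once per state, as in (a) and (b), or once per step, as in (c). We now show that no learner does essentially better. Proofs are in Appendix B.

## 4 Minimax Results

We ask (1) how fast the error can decay, (2) what fraction of the mistakes can be removed in large environments, and (3) whether expertise must be estimated.

### 4.1 Environments

Our lower bounds use *trap environments*. One state $\dagger$ is absorbing under every action. The optimal action there is drawn uniformly at random, and elsewhere it is action $1$. Correct play moves toward the trap, so the learner must err either to avoid the trap or after entering it.

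**Lemma 4.1.** *Suppose each demonstration visits $\dagger$ with probability at most $q\le1/(mN)$. Let $0<c\le1/2$ and $F,G\ge0$. Suppose a function $\Phi$ satisfies $\Phi(s_1)=0$, $\Phi\le F$ off the trap, $\Phi(\dagger)\le F+G$, and*
$$\mathbb E[\Phi(s')-\Phi(s)\mid s,a]\ge c-\mathbf 1\{a\ne1\}$$
*for every action $a$ and every $s\ne\dagger$ that can occur in an episode. Then every learner, even one that knows the transitions and the $\eta_i$, has expected error at least*
$$(1-mNq)\Big(c-\frac{F+c\lceil2G\rceil}{H}\Big).$$

### 4.2 Learning from State-Dependent Expertise

Call a pair of states $E$ *easy* if, for every $i$, it carries the two smallest values of $\eta_i$, with ties allowed. An easy pair exists if there is one demonstrator, if expertise is state-independent, or if everyone is perfect at two common states.

**Theorem 4.2.** *Let the profiles $\eta_1,\dots,\eta_m$ be known and have an easy pair $E$. Let $x^\star>0$ be the unique solution of*
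$$Nx=\min_i\prod_{s\notin E}\Big(1+\frac{\eta_i(s)}{x+1/H}\Big).\tag{3}$$
*For all $N$ and $H$, the minimax error is of order $\min(1,x^\star)$, with constants depending only on $S,A,m$. The capped learner attains this rate. If the $\eta_i$ are only upper bounds on unknown mistake probabilities, it loses at most a factor of order $\log(2NH)$.*

For constant expertise with smallest mistake probability $\eta>0$ fixed, the rate is
$$\min\{N^{-1/(S-1)},\ H^{S-2}/N\}.$$
The familiar $1/N$ decay therefore begins only at $N\asymp H^{S-1}$.

By (3), the rate of the whole group equals that of its best member. For example, suppose $\eta_i(s)\in\{0,\eta\}$ and everyone is perfect on $E$. If the best demonstrator is imperfect at $k$ states, the rate is $\min\{N^{-1/(k+1)},H^k/N\}$. This holds even if every state has a perfect demonstrator, because a specialist may rarely reach its own specialty. The multi-skill experiment of Beliaev et al. lets demonstrators continue to the next task after a failure, which avoids this obstacle.

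### 4.3 Outperforming the Best Demonstrator

Fix $\eta\in(0,1/4]$. Let $R$ be the minimax error when the mistake probabilities are known constants, the smallest being $\eta$. Let $\bar R\ge R$ be the minimax error when they are unknown and state-dependent, and the learner knows only that some demonstrator has $\eta_i\le\eta$ everywhere.

**Theorem 4.3.** *There is a universal constant $C$ such that, whenever $N\ge(mSA\log(2H)/\eta)^C$,*
$$\frac{\gamma}{48}\le1-\frac{\bar R}{\eta}\le1-\frac R\eta\le5\gamma,\qquad\gamma=\min\Big\{1,\ \frac{\log N}S+\sqrt{\frac{\log N}{\eta H}}\Big\}.$$
*Moreover, fix $m,A,\eta$ and let $S,H\to\infty$ with $\log S\asymp\log H$. Then $R$ and $\bar R$ converge to a common limit $x\in(0,\eta)$ in the following cases.*

*(a) If $H/S\to\infty$ and $(\log N)/S\to\lambda\in(0,\infty)$, then $o(x)=e^{-\lambda}o(\eta)$.*

*(b) If $S\ge H^2$ and $(\log N)/H\to\lambda\in(0,\log\frac1{1-\eta})$, then $\mathrm{kl}(x\|\eta)=\lambda$.*

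*The capped learner attains all the upper bounds on the error.*

Beyond the polynomial threshold, halving the best demonstrator's mistakes thus takes $\exp(\Theta(\min\{S,\eta H\}))$ episodes. In (b), the error vanishes as $\lambda$ approaches $\log\frac1{1-\eta}$. This endpoint is the threshold of Sriraman et al., with the mistake probability in place of their corruption probability.

### 4.4 Estimating Expertise Is Necessary

In classification with bounded label noise, empirical risk minimization over a finite class $\Pi$ has error $O(\log|\Pi|/N)$ without any model of the noise (Massart and Nédélec, 2006). Our complexity $\Lambda$ also charges for the expertise model. This charge cannot be dropped.

**Theorem 4.4.** *For all $m,N,H,A$ and $\eta\in(0,1/4]$, there is a family of instances on a common finite state space with the following properties. The policy $\pi^\star$ is known at all states but one, and all $\eta_i(s)\in\{0,\eta\}$.*

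*(a) Given the functions $\eta_i$, the capped learner has expected error at most $\eta+180\log(eA)/N$ on every instance.*

*(b) Every learner given only the dataset and the family has, on some instance, expected error at least*
$$1-\frac1A-O\Big(\frac{\log(2mNH)}{\eta H}\Big).$$

## 5 Discussion

**Summary.** In ILEED's model, a finite dataset supports only a limited gain in expertise. Capping the fitted mistake probabilities attains that gain, and removing every mistake can be far worse than removing none. The expertise estimates are therefore needed at deployment as well as in training.

**Limitations and Future Work.** Our results are worst-case and do not contradict ILEED's empirical success. We assume a well-specified model, a deterministic optimal policy, mistake probabilities at most $1/4$, and exact likelihood maximization. The cap is tuned using known bounds on the mistake probabilities. Theorem 4.2 requires an easy pair, and its constants can be as large as $S^{O(S)}$. Stochastic optimal policies, the Gaussian action model, and data-driven caps remain open.

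## A Concrete Example with Three States

This example proves Proposition 3.1. Take a trap environment with states $0,1,\dagger$ in that order, starting at $0$. Off the trap, action $1$ advances one state with probability $p=H^{-2/3}$ and otherwise stays. Any other action leads to $0$.

Demonstrator $i$ enters state $1$ at most $pH$ times in expectation, and each entry leads to the trap with probability at most $p/\eta_i$. Since $p^2H\to0$, the dataset misses the trap with probability tending to one.

A cycle through $0$ and $1$ takes expected time $O(1/p)$, which is negligible compared with $H$. So each demonstrator's visit counts at both states tend to infinity in probability. By the strong law of large numbers, with probability tending to one, action $1$ is every demonstrator's strictly most frequent action at both states.

On this event, consider a model of positive likelihood whose policy picks another action at $0$ or $1$. Switching that action to $1$, with the same mistake probabilities, strictly increases the likelihood. Hence $\hat\pi(0)=\hat\pi(1)=1$.

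This policy enters the trap after $2H^{2/3}$ steps in expectation. If the dataset missed the trap, $\hat\pi$ is wrong there with probability $1-1/A$ over the draw of $\pi^\star(\dagger)$. Some fixed value of $\pi^\star(\dagger)$ therefore gives the claim. ∎

With the $\eta_i$ given, Theorem 4.2 shows that the capped learner has error $O(N^{-1/2})$ on the same instances, uniformly in $H$.

## B Proofs

### Proof of Lemma 3.3

The first part is the standard bracketing argument for maximum likelihood (Wong and Shen, 1995), applied to episodes as in Foster et al. (2024).

Write $d^2(P,Q)=\sum_\tau(\sqrt{P(\tau)}-\sqrt{Q(\tau)})^2$. Let $P_i$ and $\hat P_i$ be the episode laws of the true and fitted demonstrator $i$. For a fixed tuple $\bar\pi$, let $\bar P_i$ be the measure obtained by using $\bar\pi_i$ in place of a policy. Its mass is at most $(1+\frac1{mNH})^H\le1+\frac2{mN}$.

Put $\Delta=\sum_id^2(\bar P_i,P_i)$, and let $Z$ be the product of $\sqrt{\bar P_i(\tau)/P_i(\tau)}$ over all observed episodes. Then
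$$\mathbb EZ\le\prod_i\Big(1+\frac1{mN}-\frac{d^2(\bar P_i,P_i)}2\Big)^N\le e^{1-N\Delta/2}.$$
So the sum of $Ze^{N\Delta/2}$ over all tuples has mean at most $e^{\Lambda+1}$. The transition probabilities cancel in $Z$, so a tuple above the maximum likelihood model has $Z\ge1$. By Jensen's inequality, that tuple satisfies $\mathbb E\Delta\le2(\Lambda+1)/N$.

Since $\bar P_i\ge\hat P_i$, we have $d^2(\bar P_i,\hat P_i)\le2/(mN)$. The triangle inequality gives
$$\mathbb E\sum_id^2(\hat P_i,P_i)\le\frac{4(\Lambda+1)+4}N\le\frac{12\Lambda}N.$$

Let $Y_1$ be the event that an episode visits $B$ and plays $\hat\pi(s)$ at its first visit. Define $Y_2$ likewise with $\pi^\star(s)$. These events are disjoint, and
$$\hat P_i(Y_1)\ge\tfrac34q_i,\qquad\hat P_i(Y_2)\le\tfrac14q_i,\qquad P_i(Y_1)\le P_i(Y_2).$$
By data processing,
$$d^2(\hat P_i,P_i)\ge\sum_{j=1}^2\Big(\sqrt{\hat P_i(Y_j)}-\sqrt{P_i(Y_j)}\Big)^2\ge\frac12\Big(\sqrt{\hat P_i(Y_1)}-\sqrt{\hat P_i(Y_2)}\Big)^2\ge\frac{q_i}{15}.$$
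Combining the two bounds proves the lemma. ∎

### Proof of Lemma 3.4

Consider a Markov chain $Q$ and change only the row of one state $s\notin B$. Primes denote quantities for the changed chain. Starting from $s$ at time $0$, define:

- $V_t$, the probability of hitting $B$ by time $t$, with $V_t=0$ for $t\le0$;
- $g_t$, the probability of hitting $B$ by time $t$ before returning to $s$;
- $r_j$, the probability of first returning to $s$ at time $j\ge1$ without having hit $B$;
- $r_\infty=1-\sum_jr_j$, the probability of making no such return.

The quantities $g_t$, $g_t-g_{t-1}$, $r_j$ and $r_\infty$ are probabilities of events that use row $s$ exactly once. They are therefore linear in that row, with nonnegative coefficients. The time and place of the first visit to $B\cup\{s\}$ do not depend on row $s$. So a bound $V_t'\le MV_t$ for all $t<H$, with $M\ge1$, shows that an episode's probability of visiting $B$ grows by a factor of at most $M$.

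**Part (a).** Suppose $\ell Q(s,\cdot)\le Q'(s,\cdot)\le uQ(s,\cdot)$ with $0<\ell\le1\le u$. The renewal equation $V_t=g_t+\sum_jr_jV_{t-j}$ can be written as
$$r_\infty V_t+\sum_jr_j(V_t-V_{t-j})=g_t.$$
Every term on the left is nonnegative because $V_t$ is nondecreasing. Hence
$$r'_\infty V_t+\sum_jr'_j(V_t-V_{t-j})\ge\ell g_t\ge(\ell/u)g'_t.$$
Thus $W=(u/\ell)V$ satisfies $W_t\ge g'_t+\sum_jr'_jW_{t-j}$. Induction on $t$ gives $V'_t\le(u/\ell)V_t$.

Lowering the mistake probability at $s$ from $e$ to $x$ is such a change, with $\ell=x/e$ and $u=(1-x)/(1-e)\le4/3$. Here $u/\ell=\kappa(s)$. Changing the rows outside $B$ one at a time proves (a), since rows in $B$ do not affect the hitting probability.

**Part (b).** The claim is trivial if $B$ is empty or $q_i>1/2$. Otherwise the fitted demonstrator spends at least $H/2$ steps in expectation before hitting $B$. Some $s\notin B$ receives at least $H/(2S)$ of these steps. Change its row first.

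Let $U(t)$ be the expected number of visits to $s$ at times $0,\dots,t-1$ before hitting $B$, starting from $s$. By the strong Markov property, $U(H)\ge H/(2S)$ and $U$ is subadditive. So for $1\le t\le H$,
$$U(t)\ge\frac{U(H)}{\lceil H/t\rceil}\ge\frac t{4S}\ge\frac{U'(t)}{4S}.$$
Decomposing at the last visit to $s$ before $B$ gives
$$V_t=\sum_{j=1}^t(g_j-g_{j-1})\,U(t-j+1).$$
Therefore $V'_t\le4SuV_t\le6SV_t$ for $t<H$. Now change the remaining rows outside $B$ as in (a). The resulting product omits $s$ and at least one state of $B$, which proves (b).

**Part (c).** This is the usual change of measure. At a state with $e=\hat\eta_i(s)>x$, the one-step likelihood ratio of the capped policy to the fitted demonstrator has $(1+\alpha)$-th moment
$$x^{1+\alpha}e^{-\alpha}+(1-x)^{1+\alpha}(1-e)^{-\alpha}.$$
This is increasing in $e\ge x$, so it is at most $\exp(\alpha D_{1+\alpha}(x\|\eta))$. At other states the ratio is one. By iterated conditioning, the episode likelihood ratio has $(1+\alpha)$-th moment at most $\exp(\alpha HD_{1+\alpha}(x\|\eta))$. Hölder's inequality gives (c). ∎

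### Proof of Lemma 4.1

With probability at least $1-mNq$, the dataset misses the trap. Condition on this event. Then $\pi^\star(\dagger)$ is uniform and independent of the learner's episode, so each step in the trap is a mistake with probability at least $1/2\ge c$.

Let $T=H-\lceil2G\rceil$. We may assume $T>0$, since the bound is otherwise trivial. Let $p$ be the probability of being in the trap after $T$ transitions. At each step, the expected increment of $\Phi$ plus the probability of a mistake is at least $c$. So the first $T$ steps contain at least $cT-F-Gp$ mistakes in expectation. The remaining steps contain at least $p\lceil2G\rceil/2\ge Gp$. The total is at least $cT-F$. ∎

### Proof of Theorem 4.2

The right side of (3) is positive, continuous and nonincreasing in $x$, so $x^\star$ exists and is unique.

**Upper bound.** We may assume $x^\star\le1/4$. Let $\mathcal M$ consist of the $A^S$ policies with the known profiles, so that $\Lambda=S\log A$. Let $i$ attain the minimum in (3), and put $y=\max\{x^\star,1/(4H)\}$. Since $x^\star+1/H\le5y$, the cap $y$ gives
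$$\kappa(s)\le\max\Big\{1,\frac{4\eta_i(s)}{3y}\Big\}\le7\Big(1+\frac{\eta_i(s)}{x^\star+1/H}\Big).$$
Because $E$ is easy, Lemmas 3.3 and 3.4(b) yield
$$\mathbb Eq_i(y)\le6S\cdot7^{S-2}\cdot180\Lambda\,x^\star.$$

If $y=x^\star$, use the cap $y$ and apply (1). Otherwise use the cap $0$. Every episode of $\hat\pi$ retains at least a fraction $(1-y)^H\ge3/4$ of its probability under the cap $y$. So $q_i(0)\le\frac43q_i(y)$, and (1) applies again.

If the $\eta_i$ are only upper bounds, let $\mathcal M$ contain all models below them. The bound on $\kappa$ still holds, and $\Lambda$ is given by (2).

**Lower bound.** Put $K=S-1$. If $H<4K$, then $x^\star\le S^{S-2}/N$. Start in the trap with probability $1/(2mN)$, and otherwise in another absorbing state. The dataset misses the trap with probability at least $1/2$, so the error is at least $1/(8mN)$.

Now suppose $H\ge4K$. Set
$$x=\min(1,x^\star),\qquad c=\frac{x}{32m(4K)^{K-1}},\qquad p_\uparrow=\frac{4K}H,\qquad p_\downarrow=\frac1{1+xH}.$$
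Arrange the states as rungs $0,\dots,K-1$ and a trap, with $E=\{0,\dagger\}$. Start at rung $0$. The transitions are:

- Below the top rung, action $1$ climbs one rung with probability $p_\uparrow$.
- At the top rung, action $1$ enters the trap with probability $8c/H$.
- At any rung, a different action resets to rung $0$ with probability $p_\downarrow$.

In all other cases the state is unchanged.

Take $\Phi(j)=jc/p_\uparrow$, $F=\Phi(K-1)\le cH/4$, $G=H/8$ and $\Phi(\dagger)=F+G$. Action $1$ has drift exactly $c$. Other actions have drift at least $-p_\downarrow F\ge-1/4\ge c-1$.

For demonstrator $i$, write
$$w_j=1+\eta_i(j)p_\downarrow H=1+\frac{\eta_i(j)}{x+1/H}.$$
Since $x\le x^\star$, equation (3) gives $\prod_{j=1}^{K-1}w_j\ge Nx$. We bound the chance of reaching the trap in three steps.

1. The expected number of moves from rung $0$ to rung $1$ is at most $4K$.
2. A stay at rung $j\in\{1,\dots,K-2\}$ ends in a climb with probability at most $p_\uparrow/(p_\uparrow+\eta_i(j)p_\downarrow)\le4K/w_j$.
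3. A stay at the top lasts at most $\min\{H,1/(\eta_i(K-1)p_\downarrow)\}\le2H/w_{K-1}$ steps in expectation. It therefore ends in the trap with probability at most $16c/w_{K-1}$.

Multiplying gives
$$q\le\frac{16(4K)^{K-1}c}{Nx}=\frac1{2mN}.$$
Since $\lceil H/4\rceil\le H/2$, Lemma 4.1 gives error at least $c/8$. ∎

### Proof of Theorem 4.3

Write $L=\log N$ and take $\Lambda$ from (2). For a large enough universal $C$, the assumption on $N$ implies
$$L\ge1,\qquad\varepsilon\le N^{-3/4},\qquad N^{-1/4}\le\frac\eta{24S},\qquad\frac{2mS^3}\eta\le N.$$

**Upper bound on $\bar R$.** Fit over all models in which some demonstrator has mistake probability at most $\eta$ everywhere. Let $i$ be such a demonstrator in the fitted model. Lemma 3.3 gives $\mathbb Eq_i\le\varepsilon$, even though $i$ depends on the data. Use the cap $x=\eta(1-\delta)$, where
$$\delta=\min\Big\{\frac12,\ \max\Big(\frac L{12S},\frac13\sqrt{\frac L{\eta H}}\Big)\Big\}\ge\frac\gamma{24}.$$

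Suppose first that $\delta\le L/(12S)$. We have $o(\eta)/o(x)\le(1+\delta/3)/(1-\delta)\le e^{3\delta}$. So Lemma 3.4(a) gives $\mathbb Eq_i(x)\le\varepsilon N^{1/4}\le N^{-1/2}$.

Otherwise $\delta\le\frac13\sqrt{L/(\eta H)}$, so $HD_2(x\|\eta)\le\frac43H\eta\delta^2\le L/4$. Lemma 3.4(c) with $\alpha=1$ and Jensen's inequality give $\mathbb Eq_i(x)\le N^{-1/4}$.

Since $\delta\ge1/(12S)$, both bounds are at most $\eta\delta/2$. By (1), $\bar R\le\eta(1-\delta/2)\le\eta(1-\gamma/48)$.

**Lower bound on $R$.** For an integer $1\le K\le S-1$, define $\theta$, $c$ and $\nu$ by
$$\theta=\frac1K\log\frac{2mNS^3}\eta,\qquad o(c)=e^{-\theta}o(\eta),\qquad\nu=\min\Big\{1,\frac{S^2}{\eta H}\Big\}.$$
Use rungs $0,\dots,K$, starting at $0$, with rung $K$ as the trap. Any remaining states are unreachable. Action $1$ climbs one rung with probability $\nu c$. Any other action descends one rung, if possible, with probability $\nu(1-c)$. Otherwise the state is unchanged. The function $\Phi(j)=j/\nu$ meets the conditions of Lemma 4.1 with $F=K/\nu$ and $G=0$.

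Under demonstrator $i$, the drift of $e^{\theta j}$ at a rung $0<j<K$ is
$$e^{\theta j}(1-e^{-\theta})\,\nu\,\big[(1-\eta_i)ce^\theta-\eta_i(1-c)\big]\le0,$$
because $e^\theta o(c)=o(\eta)\le o(\eta_i)$. At rung $0$ the drift is at most $\nu ce^\theta\le\nu$. Hence
$$q\le(1+\nu H)e^{-\theta K}\le\frac1{mNS}.$$
Lemma 4.1 now gives
$$R\ge\Big(1-\frac1S\Big)\Big(c-\frac K{\nu H}\Big)\ge c-\frac KH-\frac{2\eta}S.\tag{4}$$

We have $c\ge\eta e^{-\theta}$ and $\theta\le2L/K$, so
$$1-\frac R\eta\le\frac{2L}K+\frac K{\eta H}+\frac2S.$$
If $\gamma=1$, the claimed bound is trivial. Otherwise $\eta H>L\ge1$. Taking $K=\min\{S-1,\lceil\sqrt{\eta HL}\rceil\}$ bounds the right side by $5L/S+4\sqrt{L/(\eta H)}\le5\gamma$.

**Limit (a).** Take $K=S-1$ in (4). Then $\theta\to\lambda$ and $c\to x$, so $\liminf R\ge x$.

Conversely, fix a cap $x'\in(x,\eta)$, so that $o(\eta)/o(x')<e^\lambda$. Since $(\log\varepsilon)/S\to-\lambda$, Lemma 3.4(a) gives $\mathbb Eq_i(x')\to0$. Thus $\limsup\bar R\le x'$, and we let $x'\downarrow x$.

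**Limit (b).** Fix a cap $x'\in(x,\eta)$. Since $\mathrm{kl}(x'\|\eta)<\lambda$, some $\alpha>0$ has $D_{1+\alpha}(x'\|\eta)<\lambda$. As $(\log\varepsilon)/H\to-\lambda$, Lemma 3.4(c) and Jensen's inequality give $\mathbb Eq_i(x')\to0$. Letting $x'\downarrow x$ yields $\limsup\bar R\le x$.

For the lower bound, set
$$\theta=\log\frac{o(\eta)}{o(x)},\qquad c=\frac1\theta\log\frac{1-x}{1-\eta},\qquad F=\frac{\log(mNH)}\theta.$$
Then $\theta(c-x)=\mathrm{kl}(x\|\eta)=\lambda$ and $\theta(\eta-c)=\mathrm{kl}(\eta\|x)>0$, so $x<c<\eta$.

Let the state $(t,k)$ record the number of steps taken and the number of actions other than $1$, and put $\Phi(t,k)=ct-k$. A move that would make $\Phi\ge F$ enters the trap instead, where $\Phi(\dagger)=F+1$. For $H\ge4$ this uses at most $H^2$ states, and $\Phi$ meets the conditions of Lemma 4.1 with $G=1$.

If $\xi$ is Bernoulli$(\eta_i)$, then
$$\mathbb Ee^{\theta(c-\xi)}=(1-\eta_i)\frac{1-x}{1-\eta}+\eta_i\frac x\eta\le1.$$
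The maximal inequality for nonnegative supermartingales gives $q\le e^{-\theta F}=1/(mNH)$. Lemma 4.1 yields $\liminf R\ge c-\lambda/\theta=x$. ∎

### Proof of Theorem 4.4

Let $K=\lceil\frac2\eta\log(2mNH^2)\rceil$ and $M=(mN+1)^2H^3$. Use a trap environment whose other states are pairs $(j,z)$, with a rung $j\in\{0,\dots,K-1\}$ and a token $z\in\{1,\dots,M\}$. The initial rung is $0$, and the token is drawn uniformly and independently at every step.

Action $1$ climbs one rung, and enters the trap from the top rung. An instance labels each token *safe* or *critical*:

- At a safe token, a mistake resets the rung to $0$, and all demonstrators err with probability $\eta$.
- At a critical token, a mistake enters the trap, and demonstrators never err.

Set $\eta_i(\dagger)=\eta$.

**Part (a).** Given the $\eta_i$, only $A$ models remain. Use the cap $\eta$, which leaves the fitted demonstrator unchanged, and apply (1) and Lemma 3.3.

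**Part (b).** Label the tokens by independent fair coins. The dataset and the learner's episode together draw at most $(mN+1)H$ tokens, so some token repeats with probability at most $1/H$. At this cost, we may replace the process by one that flips a fresh labeling coin at every step.

In that process a demonstrator errs independently with probability $\eta/2$ at each step outside the trap. It enters the trap only after $K$ consecutive correct actions. So the dataset contains the trap with probability at most $mNHe^{-\eta K/2}\le1/H$.

Condition on a dataset that misses the trap. Divide the learner's steps outside the trap into blocks, each ending at a mistake or on entering the trap. Every block has length at most $K$. The current label is independent of everything the learner has seen, so each block, given the past, ends in a reset with probability at most $1/2$. The learner therefore spends at most $2K$ steps outside the trap in expectation.

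Each step in the trap is a mistake with probability $1-1/A$. The error averaged over instances is thus at least
$$1-\frac1A-\frac{2K+2}H,$$
and some instance has at least this error. ∎
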